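# Noise-Accelerated Variational Hybrid Optimization: The Optimal Number of Circuit Runs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variational hybrid algorithms tune $P$ gate angles using the random outcomes of a noisy quantum device. Gentini et al. bounded the error after $I$ iterations by a noise floor plus a term of order $\sqrt{P\,\mathrm{QFI}/I}$, where QFI is the Quantum Fisher Information of the variational state. Here we lower the worst-case growth of that term from $P^{1/2}$ to $P^{1/4}$, up to a logarithm, for a class of gate noise that includes depolarization and fluctuating angles. Our gradient estimator needs no knowledge of the state, only a lower bound on the noise strength. The number of circuit runs falls accordingly from order $P^2$ to order $P^{3/2}$. At high accuracy we prove a matching lower bound, logarithm included, which holds even for optimizers with quantum memory. We also determine exactly which noisy gates allow the gain.

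## I. Introduction

In a variational hybrid algorithm, a classical routine adjusts the angles of a quantum circuit so as to minimize an expectation value. Each run of the circuit returns one random outcome, so the main cost is the number of runs. The growth of this number with the number $P$ of angles limits the size of the circuits that can be trained.

Gentini, Cuccoli, Pirandola, Verrucchi and Banchi [1] studied gate noise and random outcomes together. They split the error into a floor, caused by the noise, and a statistical term controlled by the Quantum Fisher Information (QFI). They observed that noise can reduce the latter. However, their gradient estimators are constructed from the noisy state and its derivatives, which are usually unknown.

Estimators that need no such knowledge, based on Hadamard tests or parameter shifts [2–4], give a guarantee of order $P^2/\epsilon^2$ runs for accuracy $\epsilon$ on a convex Euclidean ball. Later convergence analyses treat noise mainly as a source of bias [5,6]. Random directional derivatives trade cheaper iterations for more of them, at the same total cost [7]. For classical convex functions with noisy values, the quadratic dependence on dimension cannot be avoided [8], even at any fixed order of smoothness [9,10]. Faster quantum gradient methods exist, but they use the inverse of an ideal circuit [11,12].

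In this work we show that common forms of gate noise lower the exponent of $P$ from $2$ to $3/2$, for arbitrary circuit architectures and observables. We prove that this rate is optimal, and that an algebraic property of the noisy gate decides which of the two exponents applies. To our knowledge, no subquadratic guarantee was known for general noisy circuits that are accessed only by running them.

Section II fixes the setting and recalls the earlier bounds. Section III presents the estimator and our results, and Sec. IV applies them to standard noise models. Section V discusses their scope. All proofs are in the appendices.

## II. Stochastic optimization of noisy circuits

As in Ref. [1], the device prepares

$$
\rho(\boldsymbol\theta)=\mathcal E_P^{\theta_P}\circ\cdots\circ\mathcal E_1^{\theta_1}[\rho_0],\qquad \mathcal E_j^t=\mathcal N_j\circ\mathcal U_j^t, \tag{1}
$$

where $\mathcal U_j^t[\rho]=e^{-itX_j}\rho e^{itX_j}$. The channels $\mathcal N_j$ do not depend on the angles and may include fixed gates. The cost is $C_{\rm noisy}(\boldsymbol\theta)=\mathrm{Tr}[H\rho(\boldsymbol\theta)]$, and $C$ denotes its noiseless version.

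Norms without a subscript are operator norms or Euclidean norms. We choose units in which $\|X_j\|\le1$ and $\|H\|\le1$. A *run* at $\boldsymbol\theta\in\mathbb R^P$ returns a number $Y\in[-1,1]$ with mean $C_{\rm noisy}(\boldsymbol\theta)$. One may measure $H$ itself, or one randomly chosen Pauli term if the absolute values of the Pauli coefficients sum to at most one.

Let $\mathcal K$ be a closed convex set that contains the starting point $\boldsymbol\theta^{(1)}$ and lies within distance $R$ of it. Unless stated otherwise, we assume that $C_{\rm noisy}$ is convex on $\mathcal K$. This is also the hypothesis of the convergence theorem [2,13] on which Ref. [1] relies. Let $\boldsymbol\vartheta^{\rm opt}$ minimize $C_{\rm noisy}$ on $\mathcal K$, let $\boldsymbol\theta^{\rm opt}$ be the noiseless optimum, and put $\mathrm{Err}=C_{\rm noisy}(\boldsymbol\vartheta^{\rm opt})-C(\boldsymbol\theta^{\rm opt})$.

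Stochastic gradient descent (SGD) replaces $\boldsymbol\theta^{(i)}$ by the projection onto $\mathcal K$ of $\boldsymbol\theta^{(i)}-\alpha\boldsymbol g$. Suppose that at every point the estimator satisfies $\mathbb E\|\boldsymbol g\|^2\le G^2$ and $\|\mathbb E\boldsymbol g-\nabla C_{\rm noisy}\|\le\Delta$. With $\alpha=R/(G\sqrt I)$, the average $\boldsymbol\theta^{[1:I]}$ of $I$ iterates has accuracy

$$
\mathrm{Acc}:=\mathbb E\,C_{\rm noisy}(\boldsymbol\theta^{[1:I]})-C(\boldsymbol\theta^{\rm opt})\le \mathrm{Err}+\frac{RG}{\sqrt I}+2R\Delta . \tag{2}
$$

The standard proof is recalled in Appendix B. The main result of Ref. [1] is

$$
\mathrm{Acc}\le\mathrm{Err}+R\,\frac{P^{1/2}}{\sqrt I}\max_{j,\boldsymbol\theta}\sqrt{\mathrm{QFI}_j(\boldsymbol\theta)} . \tag{3}
$$

In our units $\mathrm{QFI}_j\le4$, and weak noise leaves the worst case of order one. For example, a qubit rotation followed by dephasing about the same axis with probability $p$ can have $\mathrm{QFI}=4(1-2p)^2$. The $P$ gradient observables of Ref. [1] need not commute, and measuring each once takes $P$ runs. With $T=PI$ runs in total, the last term of (3) is thus of order $RP/\sqrt T$ in the worst case.

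The same order can be reached without knowing the state. Put $\phi_k=(k+\tfrac12)\pi$, and draw $k\in\mathbb Z$ with probability $\phi_k^{-2}$. Boas's interpolation formula [14] states that any finite linear combination $f$ of exponentials $e^{i\omega t}$ with $\omega\in[-\sigma,\sigma]$ satisfies

$$
f'(t)=\sigma\,\mathbb E_k\big[(-1)^kf(t+\phi_k/\sigma)\big]. \tag{4}
$$

The coefficients may be vectors or operators. Equation (4) implies Bernstein's inequality $\sup_{\mathbb R}\|f'\|\le\sigma\sup_{\mathbb R}\|f\|$, and it underlies the shift rule of Ref. [15]. If we choose $j$ uniformly and run the circuit at $\boldsymbol\theta+(\phi_k/2)\boldsymbol e_j$, then $\boldsymbol g=2P(-1)^kY\boldsymbol e_j$ has $\Delta=0$ and $G=2P$. We call this the coordinate estimator.

## III. Faster optimization with noisy operations

We measure the noise in a gate by its *over-rotation weight*

$$
\eta(\mathcal E)=\max\{\eta\ge0:\ \mathcal E^0-\eta\,\mathcal E^t\text{ is completely positive for all }t\in\mathbb R\}. \tag{5}
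$$

Thus $0\le\eta(\mathcal E)\le1$, and the gate can be written as a mixture that contains any chosen over-rotation of itself with probability $\eta(\mathcal E)$. Adding idle qubits or a subsequent channel cannot decrease the weight. If $K_l$ are Kraus operators of $\mathcal N$, then (Appendix C)

$$
\eta(\mathcal E)>0\iff K_lX\in\mathrm{span}\{K_1,K_2,\dots\}\ \text{ for every }l. \tag{6}
$$

Our estimator depends on an integer $n\ge1$ and an amplitude $\tau>0$. Draw $k$ as in (4), and independently draw uniform signs $\boldsymbol u\in\{\pm1\}^P$. Run the circuit once at $\boldsymbol\theta+\tau\sin(\phi_k/n)\,\boldsymbol u$, and return

$$
\boldsymbol g=(-1)^k\,\frac n\tau\,Y\boldsymbol u . \tag{7}
$$

This combines Spall's one-measurement simultaneous perturbation [16] with a random amplitude that cancels low-order bias, an idea due to Polyak and Tsybakov [17]. The new point is how large $\tau$ may be on a noisy device.

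The intuition is as follows. Shifting every angle by $\pm t$ acts like extra noise with about $Pt^2$ faults. In an ideal circuit this can erase the signal once $Pt^2\gg1$; see Ref. [18] for a Fourier description of the damping. In a noisy circuit the number of faults already fluctuates by about $\sqrt{\eta P}$. The response should then stay regular until $Pt^2\sim\sqrt{\eta P}$. Appendix A proves this for complex $t$, and the following bounds result.

**Result 1.** *Suppose that every gate in (1) has weight at least $\eta\ge0$. Let $T\ge2$ and $n=\lceil\ln T\rceil$. Use the estimator (7) with $\tau=\frac18(n\eta/P)^{1/4}$ if $\eta P\ge n^3$, and the coordinate estimator otherwise. Then $T$ iterations of SGD, with one run each, give*

$$
\mathrm{Acc}\le\mathrm{Err}+18\,\frac{RP}{\sqrt T}\,\min\Big\{1,\Big(\frac{n^3}{\eta P}\Big)^{1/4}\Big\}. \tag{8}
$$

*If $\eta P\ge n^3$ and $T=PI$, then $I$ iterations, each averaging (7) over $P$ runs, give*

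$$
\mathrm{Acc}\le\mathrm{Err}+22\,R\,n^{3/4}\,\frac{(P/\eta)^{1/4}}{\sqrt I}. \tag{9}
$$

Equations (3) and (9) refer to the same numbers of iterations and runs. When the QFI is of order one, the statistical term improves by a factor of order $(\eta P/n^3)^{1/4}$. No ancilla, inverse gate or description of the noise beyond $\eta$ is needed.

The estimator also handles shared angles and nonconvex costs.

**Result 2.** *Let $T\ge2$ and $n=\lceil\ln T\rceil$.*

*(a) Suppose that each $\mathcal E_j^t$ is a composition of at most $D$ noisy gates with the common angle $t$, each of weight at least $\eta>0$. Then $T$ single-run iterations with (7) and $\tau=\frac1{16}\sqrt{\eta/D}\,P^{-1/4}$ give*

$$
\mathrm{Acc}\le\mathrm{Err}+45\,R\,n\,P^{3/4}\sqrt{\frac{D}{\eta T}} . \tag{10}
$$

*(b) In the setting of Result 1, drop convexity and assume $\eta P\ge n^3$. Unprojected SGD with the same estimator and a suitable constant step satisfies*

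$$
\frac1T\sum_{i=1}^T\mathbb E\|\nabla C_{\rm noisy}(\boldsymbol\theta^{(i)})\|^2\le200\,\frac{(nP/\eta)^{3/4}}{\sqrt T}. \tag{11}
$$

We next ask whether another optimizer could improve on (8). Fix a noisy gate $\mathcal G^t=\mathcal N\circ\mathcal U^t$ that is not constant in $t$. Consider all circuits (1), on any number of qubits, in which $\mathcal E_j^t$ consists of $\mathcal G^t$ on some of the qubits followed by an arbitrary channel $\mathcal M_j$. We require the cost to be convex on $\mathcal K=\{\|\boldsymbol\theta\|\le R\}$.

The optimizer knows everything except the channels $\mathcal M_j$. It may keep a quantum memory and process the output states in any way. It may also choose angles coherently, replacing an ideal rotation by $\sum_t|t\rangle\langle t|\otimes e^{-itX}$ controlled by its memory, with the noise following as before. For Pauli generators this includes Hadamard tests.

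Let $T^*$ be the least number of runs with which such an optimizer can output, for every circuit in the class, a point of $\mathcal K$ whose expected cost is at most $\min_{\mathcal K}C_{\rm noisy}+\epsilon$.

**Result 3.** *There are constants $c\in(0,1)$ and $\nu\ge0$ depending only on $\mathcal G$, with $\nu=0$ when $\eta(\mathcal G)=0$, such that for $0<R\le c$ and $0<\epsilon\le cR^2/\sqrt P$,*

$$
T^*\ge c\,\frac{R^2P^2}{\epsilon^2}\left[1+\frac{\sqrt{\nu P}}{\ln^{3/2}\!\big(R/(\epsilon\sqrt P)\big)}\right]^{-1}. \tag{12}
$$

*If moreover $\epsilon\le cR^2/P^{2/3}$, then, with constants depending only on $\mathcal G$,*

$$
T^*=\Theta\!\left(\frac{R^2P^2}{\epsilon^2}\left[1+\frac{\sqrt{\eta(\mathcal G)P}}{\ln^{3/2}(R/\epsilon)}\right]^{-1}\right). \tag{13}
$$

Both the power of $P$ and the power of the logarithm in (8) are therefore optimal. For fixed $R$ and inverse-polynomial accuracy in this range, every nonconstant noisy gate has one of two exponents. The exponent is $3/2$ if the gate satisfies the Kraus condition in (6), and $2$ otherwise.

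For a particular circuit with a very small QFI, the right-hand side of (3) can be smaller than ours. Also, the log-derivative estimator of Ref. [1] uses one run per iteration, provided the logarithmic derivatives of the outcome probabilities are supplied. Neither advantage is available for an unknown device. Equation (12) excludes a general rate $R\sqrt{P/T}$. Appendix E also excludes every bound of the form $c(P,R)\max\sqrt{\mathrm{QFI}/T}$.

## IV. Examples

*Fluctuating angles.* For a Pauli generator $X$, Gaussian fluctuations of the angle give $\mathcal N[\rho]=(1-p)\rho+pX\rho X$ with $p<1/2$ [1]. Since

$$
\rho+X\rho X=\mathcal U^t[\rho]+\mathcal U^{t+\pi/2}[\rho],
$$

the map $\mathcal N-p\,\mathcal U^t$ is completely positive for all $t$. Each $\mathcal E^t$ is a mixture of rotations, so $\eta\ge p$.

*Depolarization.* Let $\mathcal N[\rho]=(1-p)\rho+p\,\mathrm{Tr}[\rho]\mathbb 1/d$ on the $d$-dimensional support of the gate. Its normalized Choi state is at least $p\mathbb 1/d^2$, while every Choi state is at most $\mathbb 1$. Hence $\eta\ge p/d^2$ for any generator. This remains true if thermal relaxation follows.

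For one- and two-qubit Pauli rotations in these two models, with $p\le1/4$, Appendix C allows $\nu=12p$ and an absolute constant $c$. Equation (13) then holds with $p$ in place of $\eta(\mathcal G)$ and with absolute constants. It describes the whole crossover from the ideal device to the noisy one.

*Quantum approximate optimization.* In the Ising-ring circuit studied in Ref. [1], each angle drives $N$ Pauli rotations on a ring of $N$ qubits. If each rotation suffers one of the two noises above, (10) applies with $D=N$. Up to logarithms, $R^2NP^{3/2}/(p\epsilon^2)$ runs suffice for the normalized cost. Applying the coordinate estimator to the individual gates gives $R^2N^2P^2/\epsilon^2$.

*Noise without a gain.* The Kraus condition fails for $\sigma^z$ dephasing after a $\sigma^x$ rotation, because $\sigma^x\notin\mathrm{span}\{\mathbb 1,\sigma^z\}$. It also fails for amplitude damping of strength $0<\gamma<1$ after a $\sigma^z$ rotation. There $K_1=\mathrm{diag}(1,\sqrt{1-\gamma})$ and $K_2=\sqrt\gamma\,|0\rangle\langle1|$, and $K_1\sigma^z$ is outside their span. In both cases $T^*=\Theta(R^2P^2/\epsilon^2)$ in the range of Result 3.

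## V. Discussion

Reference [1] suggested that noise can reduce the statistical part of the optimization error. Our results establish such a reduction for an optimizer that only runs the device, and determine its size.

The deciding property is (6), which is also the condition for a finite right-logarithmic-derivative Fisher information of the channel [19]. Loss of Heisenberg scaling is not enough. Amplitude damping imposes the standard quantum limit in metrology [20], yet it leaves the exponent of $P$ equal to $2$.

The floor Err is unchanged, so these results do not recommend adding noise to a device. The gain requires $\eta P\gg\ln^3T$, and our constants have not been optimized. Err may be large in that regime. It can also be small, as for wide shallow circuits with local costs, where each term is affected only by the noise in its light cone.

The lower bound is a worst-case statement: it uses $O(P)$ qubits and a final channel of unrestricted complexity. Structured circuits may be easier. We have not determined the optimal rate for $\epsilon\gg R^2/\sqrt P$, and we do not claim that (10) or (11) is optimal.

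## Appendix A: Bound on the bias

Assume $\eta>0$ and write $\kappa=\eta^{-1/2}$. We first represent a change of angle by an operator on the environment of the gate. This is the Radon–Nikodym construction for quantum operations [21].

Choose linearly independent Kraus operators $K_l$ of $\mathcal N$, and let $V=\sum_lK_l\otimes|l\rangle$. Let $\mathsf K$ be the matrix whose columns are the vectorized $K_l$. The unnormalized Choi matrix $J_t$ of $\mathcal E^t$ satisfies $0\le J_t\le\eta^{-1}\mathsf K\mathsf K^\dagger$. Hence $J_t=\mathsf KW(t)^{\mathsf T}\mathsf K^\dagger$, where $W(t)^{\mathsf T}=\mathsf K^+J_t(\mathsf K^+)^\dagger$ and $\mathsf K^+$ is the pseudoinverse. For real $t$ it follows that

$$
(\mathcal E^t)^\dagger[O]=V^\dagger(O\otimes W(t))V,\qquad 0\le W(t)\le\kappa^2,\qquad W(0)=\mathbb 1 .
$$

Like $J_t$, the operator $W(t)$ is a finite sum of exponentials with frequencies in $[-2,2]$. Trace preservation gives $V^\dagger W(t)V=\mathbb 1$, and this identity extends to complex $t$. For real $t$ we have $W(t)^2\le\kappa^2W(t)$, so $\|W(t)V\|\le\kappa$. Bernstein's inequality now gives

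$$
\|W^{(r)}(0)V\|\le2^r\kappa\qquad(r\ge0). \tag{A1}
$$

Fix $\boldsymbol\theta$. For gate $j$, let $V_j$ be the above isometry multiplied on the right by $e^{-i\theta_jX_j}$. This preserves (A1) and the identity $V_j^\dagger W_j(t)V_j=\mathbb 1$. Let $|\psi_0\rangle$ purify $\rho_0$, and put $|\Psi\rangle=V_P\cdots V_1|\psi_0\rangle$, with a separate environment for each gate. For operators $w_j$ on these environments, define the multilinear form

$$
\Gamma(w_1,\dots,w_P)=\langle\Psi|H\otimes w_1\otimes\cdots\otimes w_P|\Psi\rangle .
$$

Then $C_{\rm noisy}(\boldsymbol\theta+\boldsymbol\xi)=\Gamma(W_1(\xi_1),\dots,W_P(\xi_P))$, also for complex $\boldsymbol\xi$ by analytic continuation.

If $V_j^\dagger w_jV_j=\mathbb 1$, then

$$
V_j^\dagger w_j^\dagger w_jV_j=\mathbb 1+V_j^\dagger(w_j-\mathbb 1)^\dagger(w_j-\mathbb 1)V_j,
$$

and therefore

$$
\|w_jV_j\|^2=1+\|(w_j-\mathbb 1)V_j\|^2. \tag{A2}
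$$

Later gates do not act on earlier environments, so $\bigotimes_jw_j|\Psi\rangle=w_PV_P\cdots w_1V_1|\psi_0\rangle$. If $V_j^\dagger w_jV_j=\mathbb 1$ for all $j$, we conclude that

$$
|\Gamma(w_1,\dots,w_P)|\le\exp\Big(\tfrac12\sum_j\|(w_j-\mathbb 1)V_j\|^2\Big). \tag{A3}
$$

Consider the entire vector-valued function

$$
\boldsymbol f(t)=\mathbb E_{\boldsymbol u}[\boldsymbol u\,C_{\rm noisy}(\boldsymbol\theta+t\boldsymbol u)],\qquad \boldsymbol f'(0)=\nabla C_{\rm noisy}(\boldsymbol\theta).
$$

With $W_j^\pm=[W_j(t)\pm W_j(-t)]/2$, its components are

$$
f_j(t)=\Gamma(W_1^+,\dots,W_j^-,\dots,W_P^+).
$$

Suppose that $\|(W_j^+-\mathbb 1)V_j\|\le\beta_+$ and $\|W_j^-V_j\|\le\beta_-$ for all $j$. Given a complex unit vector $\boldsymbol v$, apply (A3) to $w_j=W_j^++zv_jW_j^-$, which is allowed because $V_j^\dagger W_j^-V_j=0$. The resulting polynomial in $z$ has modulus at most $\exp(P\beta_+^2+|z|^2\beta_-^2)$, and its derivative at zero is $\sum_jv_jf_j(t)$. Cauchy's estimate on $|z|=1/(\sqrt2\beta_-)$, maximized over $\boldsymbol v$, gives

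$$
\|\boldsymbol f(t)\|\le\sqrt{2e}\,\beta_-\,e^{P\beta_+^2}. \tag{A4}
$$

By (A1), for $|t|\le1/2$ we may take

$$
\beta_+=\kappa(\cosh2|t|-1)\le2.2\,\kappa|t|^2,\qquad \beta_-=\kappa\sinh2|t|\le2.4\,\kappa|t|.
$$

This proves the central estimate

$$
\|\boldsymbol f(t)\|\le6\kappa|t|\,\exp\!\big(5P|t|^4/\eta\big),\qquad t\in\mathbb C,\quad |t|\le\tfrac12 . \tag{A5}
$$

In particular, $\|\nabla C_{\rm noisy}\|\le6\kappa$.

The mean of the estimator (7) is $(n/\tau)\,\mathbb E_k[(-1)^k\boldsymbol f(\tau\sin(\phi_k/n))]$. Let $\boldsymbol f_{\le n}$ be the Taylor polynomial of $\boldsymbol f$ of degree $n$. The function $x\mapsto\boldsymbol f_{\le n}(\tau\sin x)$ has frequencies in $[-n,n]$. By (4), its contribution to the mean is exactly $\boldsymbol f'(0)$. Bounding the remaining Taylor coefficients by Cauchy's estimate on $|t|=4\tau$, we obtain

$$
\|\mathbb E\boldsymbol g-\nabla C_{\rm noisy}\|\le\frac{n}{3\tau}\,4^{-n}\max_{|t|=4\tau}\|\boldsymbol f(t)\|,\qquad \|\boldsymbol g\|\le\frac{n\sqrt P}{\tau}. \tag{A6}
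$$

## Appendix B: Bounds on the accuracy

*Proof of (2).* Put $\boldsymbol d_i=\boldsymbol\theta^{(i)}-\boldsymbol\vartheta^{\rm opt}$, so that $\|\boldsymbol d_1\|\le R$ and $\|\boldsymbol d_i\|\le2R$. Projection does not increase distances, hence

$$
\|\boldsymbol d_{i+1}\|^2\le\|\boldsymbol d_i\|^2-2\alpha\,\boldsymbol g\cdot\boldsymbol d_i+\alpha^2\|\boldsymbol g\|^2 .
$$

By convexity, the conditional mean of $\boldsymbol g\cdot\boldsymbol d_i$ is at least $C_{\rm noisy}(\boldsymbol\theta^{(i)})-C_{\rm noisy}(\boldsymbol\vartheta^{\rm opt})-2R\Delta$. Summing over $i$ and using Jensen's inequality bounds $\mathrm{Acc}-\mathrm{Err}$ by $R^2/(2\alpha I)+\alpha G^2/2+2R\Delta$. This is (2).

*Proof of Result 1.* If $\eta P<n^3$, insert $G=2P$ and $\Delta=0$ in (2). Otherwise $4\tau\le1/2$, and (A5) bounds the maximum in (A6) by $24\kappa\tau e^{5n/16}$. Since $\ln4-5/16>1$, we may take

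$$
G=8\,n^{3/4}P^{3/4}\eta^{-1/4},\qquad \Delta=8n\kappa e^{-n}. \tag{B1}
$$

We have $\kappa\le(P/\eta)^{1/4}$, $e^{-n/2}\le T^{-1/2}$ and $n^{1/4}e^{-n/2}\le e^{-1/2}$. Therefore

$$
2\Delta\le9.8\,n^{3/4}(P/\eta)^{1/4}/\sqrt T,
$$

and (8) follows from (2).

The average of $P$ independent copies of $\boldsymbol g$ has the same bias. Since $\|\mathbb E\boldsymbol g\|\le6\kappa+\Delta\le9\kappa$, its second moment is at most

$$
81\kappa^2+G^2/P\le145\,n^{3/2}(P/\eta)^{1/2}.
$$

As $\sqrt{145}+9.8<22$, this proves (9).

*Proof of Result 2(a).* Dilate each elementary gate as in Appendix A. Let $V_j$ now be the product of the isometries in block $j$, and $W_j(t)$ the tensor product of their environment operators. We still have $V_j^\dagger W_j(t)V_j=\mathbb 1$, so (A2)–(A4) and (A6) remain valid.

Put $t_0=\frac14\sqrt{\eta/D}$. For $|t|\le t_0$ we have $e^{2|t|}-1\le2.6|t|$. Applying (A1) and (A2) to each elementary gate gives

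$$
\|(W_j(t)-\mathbb 1)V_j\|^2\le\big[1+\kappa^2(e^{2|t|}-1)^2\big]^D-1\le e^{0.43}-1<1 .
$$

The even part of $(W_j(t)-\mathbb 1)V_j$ vanishes to second order at zero, and the odd part to first order. By the Schwarz lemma we may take $\beta_+=|t/t_0|^2$ and $\beta_-=|t/t_0|$.

Since $4\tau=t_0P^{-1/4}$, Eqs. (A4) and (A6) allow

$$
G=16\,nP^{3/4}\sqrt{D/\eta},\qquad \Delta=34\,n\,4^{-n}\sqrt{D/\eta}.
$$

Using $4^{-n}\le0.42/\sqrt T$ in (2) gives (10).

*Proof of Result 2(b).* For a real unit vector $\boldsymbol v$ and $|z|\le1/2$, Eqs. (A1) and (A3) give

$$
|C_{\rm noisy}(\boldsymbol\theta+z\boldsymbol v)|\le\exp\Big(\tfrac{\kappa^2}2\sum_j(e^{2|zv_j|}-1)^2\Big)\le e^{6|z|^2/\eta}.
$$

Cauchy's estimate on $|z|^2=\eta/6$ bounds the norm of the Hessian by $\beta=33/\eta$. As in Ref. [22], one step therefore changes the cost, in conditional expectation, by at most

$$
-\tfrac\alpha2\|\nabla C_{\rm noisy}\|^2+\tfrac\alpha2\Delta^2+\tfrac12\beta\alpha^2G^2 .
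$$

The total decrease is at most $2$. With $\alpha=2/(G\sqrt{\beta T})$, the left side of (11) is thus at most $4G\sqrt{\beta/T}+\Delta^2$. By (B1), these two terms are at most $184$ and $15$ times $(nP/\eta)^{3/4}/\sqrt T$, respectively.

## Appendix C: Probing a single noisy gate

*Proof of (6).* Let $|\Omega\rangle$ be a maximally entangled state of the gate's qubits and a reference. The Choi state of the gate is $\sigma_t=e^{-it\tilde X}\sigma_0e^{it\tilde X}$, where $\tilde X=\mathbb 1\otimes X^{\mathsf T}$. Let $\Pi$ project onto the support of $\sigma_0$.

The condition in (5) reads $\sigma_0\ge\eta\sigma_t$ for all $t$. If it holds with $\eta>0$, the support is invariant under $\tilde X$. Conversely, invariance gives $\sigma_t\le\Pi$, so the least nonzero eigenvalue of $\sigma_0$ is an admissible $\eta$. The support is spanned by the vectors $(K_l\otimes\mathbb 1)|\Omega\rangle$, which $\tilde X$ maps to $(K_lX\otimes\mathbb 1)|\Omega\rangle$. This proves (6).

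*The probe.* For the lower bound we need an $X$-invariant subspace $\mathcal H_0$ of the gate's qubits together with a reference, a unit vector $|\varphi\rangle\in\mathcal H_0$, and Hermitian observables $O$ and $S$ on the output. Let $\mathcal T$ be the unital completely positive map that applies $\mathcal N^\dagger\otimes\mathrm{id}$ and then compresses to $\mathcal H_0$. Write

$$
|\varphi_t\rangle=e^{-itX}|\varphi\rangle,\qquad Q=\mathcal T[O],\qquad q(t)=\langle\varphi_t|Q|\varphi_t\rangle .
$$

We claim that these objects can be chosen so that, for some operator $B$ and some $\nu\ge0$,

$$
0\le Q\le\mathbb 1,\qquad\mathcal T[S]=B+B^\dagger,\qquad B^\dagger B\le Q, \tag{C1}
$$

$$
q(0)=0,\qquad\lambda:=q''(0)>0,\qquad q'(t)=\langle\varphi_t|\mathcal T[S]|\varphi_t\rangle, \tag{C2}
$$

$$
\|\mathbb 1-2O\|^2\le1+\nu,\qquad\|S\|^2\le1+\nu . \tag{C3}
$$

*Any nonconstant gate.* There are eigenvectors $|x\rangle,|x'\rangle$ of $X$, with eigenvalues $x\ne x'$, such that $\mathcal N[|x'\rangle\langle x|]\ne0$. Otherwise $\mathcal G^t$ would be constant. Choose an operator $J$ with $\langle x|\mathcal N^\dagger[J]|x'\rangle=1$.

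Use one reference qubit, and let $\mathcal H_0$ be spanned by $|\pm\rangle=(|x,0\rangle\pm|x',1\rangle)/\sqrt2$. The operator $\tilde J=J\otimes|0\rangle\langle1|$ satisfies $\mathcal T[\tilde J]=|x,0\rangle\langle x',1|$. With $\omega=(x-x')/2\in[-1,1]$, set

$$
|\varphi\rangle=|+\rangle,\qquad O=\tfrac12(\mathbb 1-\tilde J-\tilde J^\dagger),\qquad S=-i\omega(\tilde J-\tilde J^\dagger).
$$

Then $Q=|-\rangle\langle-|$, $B=i\omega|+\rangle\langle-|$ and $q(t)=\sin^2\omega t$. Conditions (C1)–(C3) hold whenever $1+\nu\ge\|J\|^2$.

For the dephased and depolarized Pauli rotations of Sec. IV, take $J=|x\rangle\langle x'|/(1-2p)$ and $J=|x\rangle\langle x'|/(1-p)$, respectively. Then $\lambda=2$, and $\nu=12p$ is admissible for $p\le1/4$.

*Gates of weight zero.* Here we can achieve $\nu=0$. Let $\mathcal H_0$ be the whole space, and set

$$
|\varphi\rangle=|\Omega\rangle,\qquad O=\mathbb 1-\Pi,\qquad S=i[\tilde X,O]=i\Pi\tilde XO-iO\tilde X\Pi .
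$$

Then (C3) holds with $\nu=0$. Put $B=\mathcal T[i\Pi\tilde XO]$. The Schwarz inequality for unital completely positive maps gives $B^\dagger B\le\mathcal T[O\tilde X\Pi\tilde XO]\le Q$, so (C1) holds.

Moreover, $q(t)=\mathrm{Tr}[O\sigma_t]$, $q'(t)=\mathrm{Tr}[S\sigma_t]$ and $q''(0)=2\,\mathrm{Tr}[O\tilde X\sigma_0\tilde X]$. The last quantity is positive because the support of $\sigma_0$ is not invariant. This proves (C2).

## Appendix D: A Chebyshev window

For a function $f$ on the nonnegative integers and a single-probe operator $O$, define the operator on $P$ probes

$$
f[O]=\sum_{\boldsymbol b\in\{0,1\}^P}f(|\boldsymbol b|)\bigotimes_jO^{(b_j)},\qquad O^{(1)}=O,\quad O^{(0)}=\mathbb 1-O,
$$

where $|\boldsymbol b|=\sum_jb_j$. We write $f[O]_{\ne j}$ for the same construction with probe $j$ omitted. Note that $\mathcal T^{\otimes P}[f[O]]=f[Q]$.

For $f(l)=e^{isl}$ with real $s$, the operator $f[O]$ is a tensor power of

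$$
\mathbb 1-O+e^{is}O=e^{is/2}\big[\cos\tfrac s2-i\sin\tfrac s2\,(\mathbb 1-2O)\big].
$$

By (C3), this factor has squared norm at most $1+\nu s^2/4$. Thus

$$
\|f[O]\|\le e^{\nu Ps^2/8}\qquad\text{for }f(l)=e^{isl}, \tag{D1}
$$

and the same bound holds with one probe omitted.

We now show that for every integer $m\ge1$ there is a real function $\psi$, with $\psi(0)=1$ and $|\psi|\le1$, such that

$$
(l+1)\psi(l)^2\le\Lambda:=2+\frac{\sqrt{\nu P}}{m^{3/2}}\quad(l\ge0),\qquad\|\psi[O]_{\ne j}\|\le3e^{2m}. \tag{D2}
$$

Define a polynomial $r$ of degree $m$ by

$$
r(\sin^2y)=\frac{\sin[(2m+1)y]}{(2m+1)\sin y}.
$$

Its zeros lie in $[0,1]$, and its leading coefficient has modulus $4^m/(2m+1)$. Put $\Phi(z)=r(z)e^{-2mz^2}$. Then $\Phi(0)=1$, and for all $x\ge0$,

$$
|\Phi(x)|\le1,\qquad x\,\Phi(x)^2\le(2m+1)^{-2}. \tag{D3}
$$

On $[0,1]$ this follows from the definition of $r$. For $x\ge1$ it follows from $|r(x)|\le(4x)^m/(2m+1)$ and $4x^{3/2}e^{-2x^2}<1$.

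For complex $z$ we have $|r(z)|\le[4(1+|z|)]^m\le e^{2m+m|z|^2}$. Hence

$$
|\Phi(x+iy)|\le e^{2m-mx^2+3my^2}.
$$

In $\hat\Phi(s)=\frac1{2\pi}\int\Phi(x)e^{-isx}dx$, shift the contour to $y=-s/(6m)$. This gives

$$
|\hat\Phi(s)|\le\frac{e^{2m}}{2\sqrt{\pi m}}\,e^{-s^2/(12m)} .
$$

Take $L=1+\sqrt{3m\nu P}$ and $\psi(l)=\Phi(l/L)$. By (D3), $(l+1)\psi(l)^2\le1+L/(2m+1)^2\le\Lambda$. By Fourier inversion and (D1),

$$
\|\psi[O]_{\ne j}\|\le\int|\hat\Phi(s)|\,e^{\nu Ps^2/(8L^2)}ds\le\frac{e^{2m}}{2\sqrt{\pi m}}\int e^{-s^2/(24m)}ds=\sqrt6\,e^{2m}.
$$

This proves (D2).

We also use $\chi(l)=\sin(s_0l)/\sin s_0$, with $s_0=(1+\nu P)^{-1/2}$. By (D1),

$$
\chi(0)=0,\qquad\chi(1)=1,\qquad|\chi(l)|\le l,\qquad\|\chi[O]\|\le2\sqrt{1+\nu P}. \tag{D4}
$$

## Appendix E: Bound on the number of runs

We hide a vector $\boldsymbol a$ in a convex cost, show that optimizing the cost estimates $\boldsymbol a$, and bound the information gained in each run. Convex functions with a localized linear perturbation are standard hard instances in the classical setting [8,10]. The window of Appendix D lets us realize such an instance after noisy gates.

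*The circuits.* Let $\ell'=\ln(R/(\epsilon\sqrt P))$. The hypotheses of Result 3 give $e^{-\ell'}\le c$, so $\ell'\ge4$ for small $c$. Fix an integer $1\le m\le\ell'/4$, and put

$$
\delta=\frac{5184\,\epsilon}{\lambda R},\qquad\mu=\frac{4\delta}R .
$$

For $\boldsymbol a\in\mathbb R^P$ with $\|\boldsymbol a\|\le\delta$, define

$$
O_{\boldsymbol a}=\mu\,\chi[O]-\sum_ja_j\,S_j\otimes\psi[O]_{\ne j}.
$$

By (C3), (D2) and (D4),

$$
\|O_{\boldsymbol a}\|\le\sqrt{(1+\nu)P}\;\delta\Big(\frac8R+3e^{2m}\Big)\le\frac{5184\sqrt{1+\nu}}\lambda\,(8c+3\sqrt c)\le\frac12, \tag{E1}
$$

provided $c$ is small enough in terms of $\lambda$ and $\nu$.

The circuit starts from $|\varphi\rangle^{\otimes P}$, and gate $j$ acts on probe $j$. All $\mathcal M_j$ are identities except the last. That channel measures $\{(\mathbb 1\pm O_{\boldsymbol a})/2\}$, writes the outcome in one qubit and resets the others. We take $H=\sigma^z$ on that qubit.

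By (C2), the cost is $C_{\boldsymbol a}=\mu F-h_{\boldsymbol a}$, where

$$
F(\boldsymbol\theta)=\mathbb E\,\chi(|\boldsymbol b|),\qquad h_{\boldsymbol a}(\boldsymbol\theta)=\sum_ja_j\,q'(\theta_j)\,\mathbb E\,\psi(|\boldsymbol b|-b_j),
$$

and the $b_j$ are independent bits with means $q(\theta_j)$.

*Convexity.* The function $q$ has frequencies in $[-2,2]$, takes values in $[0,1]$, and satisfies $q(0)=q'(0)=0$. Bernstein's inequality and Taylor expansion give $|q(z)|\le5|z|^2$ and $|q'(z)|\le13|z|$ for complex $|z|\le1$.

The expectations above are polynomials in the $q(\theta_j)$, and both $|\chi(l)|$ and $|\psi(l)|$ are at most $2^l$. On the complex unit ball each expectation is therefore bounded by $\prod_j(1+3|q(\theta_j)|)\le e^{15}$. It follows that $|F|\le e^{15}$ and $|h_{\boldsymbol a}|\le13e^{15}\|\boldsymbol a\|$ there.

At the origin, $\nabla F=0$, $\nabla^2F=\lambda\mathbb 1$ and $\nabla h_{\boldsymbol a}=\lambda\boldsymbol a$. Cauchy's estimates along complex lines, followed by polarization, bound the second and third derivatives. We obtain an absolute constant $c_0$ such that, for real $\|\boldsymbol\theta\|\le1/2$ and all $\boldsymbol v\in\mathbb R^P$,

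$$
\|\nabla^2F-\lambda\mathbb 1\|\le c_0\|\boldsymbol\theta\|,\qquad\|\nabla^2h_{\boldsymbol v}\|\le c_0\|\boldsymbol v\| .
$$

Take $c\le\min\{1/2,\lambda/(4c_0)\}$. Since $R\le c$ and $\|\boldsymbol a\|\le\mu R/4$, throughout $\mathcal K$ we have

$$
\tfrac12\mu\lambda\,\mathbb 1\le\nabla^2C_{\boldsymbol a}\le\tfrac32\mu\lambda\,\mathbb 1,\qquad\|\nabla h_{\boldsymbol v}\|\ge\tfrac\lambda2\|\boldsymbol v\| . \tag{E2}
$$

Thus these circuits belong to the class defining $T^*$.

*From optimization to estimation.* By strong convexity, the minimizer $\boldsymbol\theta_{\boldsymbol a}$ on $\mathcal K$ satisfies

$$
\|\boldsymbol\theta_{\boldsymbol a}\|\le\frac{2\|\nabla C_{\boldsymbol a}(0)\|}{\mu\lambda}\le\frac R2 .
$$

It is therefore a stationary point.

Given the optimizer's output $\hat{\boldsymbol\theta}\in\mathcal K$, define $\hat{\boldsymbol a}$ by the linear equation $\nabla h_{\hat{\boldsymbol a}}(\hat{\boldsymbol\theta})=\mu\nabla F(\hat{\boldsymbol\theta})$. By (E2) it has a unique solution, which is a bounded continuous function of $\hat{\boldsymbol\theta}$. Since $\nabla C_{\boldsymbol a}(\hat{\boldsymbol\theta})=\nabla h_{\hat{\boldsymbol a}-\boldsymbol a}(\hat{\boldsymbol\theta})$, Eq. (E2) gives $\|\hat{\boldsymbol a}-\boldsymbol a\|\le3\mu\|\hat{\boldsymbol\theta}-\boldsymbol\theta_{\boldsymbol a}\|$. Consequently,

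$$
C_{\boldsymbol a}(\hat{\boldsymbol\theta})-C_{\boldsymbol a}(\boldsymbol\theta_{\boldsymbol a})\ge\frac{\mu\lambda}4\|\hat{\boldsymbol\theta}-\boldsymbol\theta_{\boldsymbol a}\|^2\ge\frac\lambda{36\mu}\|\hat{\boldsymbol a}-\boldsymbol a\|^2 . \tag{E3}
$$

*Information per run.* We use the purification method of quantum metrology [23] in its adaptive multiparameter form [24].

The gates act on different probes, so their noise can be postponed until all rotations have been applied. The rotations preserve $\mathcal H_0^{\otimes P}$, even when controlled by the optimizer's memory. Each run is therefore an operation independent of $\boldsymbol a$, followed by a destructive measurement on $\mathcal H_0^{\otimes P}$ with effects

$$
E_y=\tfrac12(\mathbb 1+yA),\qquad y=\pm1,\qquad A=\mathcal T^{\otimes P}[O_{\boldsymbol a}] .
$$

Here $\|A\|\le1/2$ and $\partial A/\partial a_j=-(\mathsf B_j+\mathsf B_j^\dagger)$, where $\mathsf B_j=B_j\otimes\psi[Q]_{\ne j}$.

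The operators $\bigotimes_jQ^{(b_j)}$ commute, are positive and sum to the identity. Jensen's inequality thus gives $(\psi[Q]_{\ne j})^2\le\psi^2[Q]_{\ne j}$. Together with (C1) and (D2), this yields

$$
\sum_j\mathsf B_j^\dagger\mathsf B_j\le\sum_jQ_j\otimes\psi^2[Q]_{\ne j}=\sum_{\boldsymbol b\ne0}|\boldsymbol b|\,\psi(|\boldsymbol b|-1)^2\bigotimes_jQ^{(b_j)}\le\Lambda\mathbb 1 . \tag{E4}
$$

Define

$$
Z=\sum_y|y,y\rangle\otimes E_y^{1/2},\qquad Z_j=-\sum_y\frac y2\,|y,y\rangle\otimes E_y^{-1/2}\mathsf B_j .
$$

The isometry $Z$ dilates the measurement, with the optimizer receiving only the first copy of $y$. After the other registers are traced out, $Z_j\rho Z^\dagger+Z\rho Z_j^\dagger$ is the derivative of the measurement channel with respect to $a_j$. Direct multiplication gives

$$
Z^\dagger Z_j=0,\qquad Z_j^\dagger Z_j=\mathsf B_j^\dagger(\mathbb 1-A^2)^{-1}\mathsf B_j\le\tfrac43\,\mathsf B_j^\dagger\mathsf B_j .
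$$

Purify an optimizer that makes $T$ runs, and let $|\Xi\rangle$ be the final state. Let $|\Xi_j\rangle$ be the sum of the $T$ vectors obtained by replacing one occurrence of $Z$ by $Z_j$. Since $Z^\dagger Z_j=0$, these $T$ vectors are orthogonal to each other and to $|\Xi\rangle$. The state entering each run is the same for all $j$, so (E4) gives

$$
\sum_j\|\Xi_j\|^2\le\tfrac43\,T\Lambda . \tag{E5}
$$

After dilating the final measurement, we may regard $\hat a_j$ as a Hermitian operator on the optimizer's registers. The product rule then gives

$$
\frac{\partial\,\mathbb E\hat a_j}{\partial a_j}=2\,\mathrm{Re}\langle\Xi_j|(\hat a_j-a_j)|\Xi\rangle\le2\|\Xi_j\|\sqrt{\mathbb E(\hat a_j-a_j)^2}. \tag{E6}
$$

*Averaging over $\boldsymbol a$.* We follow the proof of the van Trees inequality [25]. Give $\boldsymbol a$ the density $\varpi\propto\prod_j\cos^2(\pi\sqrt P\,a_j/2\delta)$ on the cube $|a_j|\le\delta/\sqrt P$. It vanishes on the boundary, and $\int\|\nabla\varpi\|^2/\varpi=\pi^2P^2/\delta^2$. Let $M=\int\varpi\,\mathbb E\|\hat{\boldsymbol a}-\boldsymbol a\|^2$.

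Integration by parts, followed by (E5), (E6) and the Cauchy–Schwarz inequality, gives

$$
P=\sum_j\int\Big[\varpi\,\frac{\partial\,\mathbb E\hat a_j}{\partial a_j}+\frac{\partial\varpi}{\partial a_j}\,(\mathbb E\hat a_j-a_j)\Big]\le\sqrt M\,\Big(\sqrt{\tfrac{16}3T\Lambda}+\frac{\pi P}\delta\Big).
$$

If $T\le P^2/(\Lambda\delta^2)$, this forces $M>\delta^2/36$. By (E3), the average excess cost then exceeds $\lambda R\delta/5184=\epsilon$, so the optimizer fails on some circuit. We have proved

$$
T^*>\frac{\lambda^2}{5184^2}\,\frac{R^2P^2}{\epsilon^2\Lambda}. \tag{E7}
$$

Choosing $m=\lfloor\ell'/4\rfloor\ge\ell'/8$, and decreasing $c$ if necessary, gives (12).

*Proof of (13).* Put $\ell=\ln(R/\epsilon)$ and $\eta=\eta(\mathcal G)$. In the stated range $P\le(R/\epsilon)^{3/2}$, so $\ell'\ge\ell/4$. Either $\eta=\nu=0$, or $\nu/\eta$ is a constant of the gate. Hence (12) gives the lower bound in (13).

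For the upper bound, apply (8) with

$$
T=\Big\lceil c_1\frac{R^2P^2}{\epsilon^2}\min\Big\{1,\frac{\ell^{3/2}}{\sqrt{\eta P}}\Big\}\Big\rceil .
$$

Then $n\le(6+\ln2c_1)\ell$, so the statistical term is at most $18\epsilon\,(6+\ln2c_1)^{3/4}/\sqrt{c_1}$. This is below $\epsilon$ for a large absolute constant $c_1$.

*The QFI factor.* Finally, fix $P$ and $R$, take $m=1$, and let $\epsilon\to0$. By (E1), $\|O_{\boldsymbol a}\|=O(\epsilon)$. The output state is a classical bit with mean $C_{\boldsymbol a}$. By Bernstein's inequality, uniformly in $j$ and $\boldsymbol\theta$,

$$
\mathrm{QFI}_j=\frac{(\partial C_{\boldsymbol a}/\partial\theta_j)^2}{1-C_{\boldsymbol a}^2}\le\tfrac{16}3\|O_{\boldsymbol a}\|^2=O(\epsilon^2).
$$

A guarantee of the form $c(P,R)\max\sqrt{\mathrm{QFI}/T}$ would therefore reach accuracy $\epsilon$ on these circuits with a bounded number of runs. The proof of (E7) shows that they require $\Omega(\epsilon^{-2})$ runs. This does not contradict Ref. [1], whose estimators depend on the state and hence on $\boldsymbol a$.

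## References

[1] L. Gentini, A. Cuccoli, S. Pirandola, P. Verrucchi and L. Banchi, *Noise-resilient variational hybrid quantum-classical optimization*, arXiv:1912.06744.

[2] A. Harrow and J. Napp, *Low-depth gradient measurements can improve convergence in variational hybrid quantum-classical algorithms*, arXiv:1901.05374.

[3] R. Sweke et al., *Stochastic gradient descent for hybrid quantum-classical optimization*, arXiv:1910.01155.

[4] J. J. Meyer, J. Borregaard and J. Eisert, *A variational toolbox for quantum multi-parameter estimation*, arXiv:2006.06303.

[5] S. T. Jose and O. Simeone, *Error mitigation-aided optimization of parameterized quantum circuits: convergence analysis*, arXiv:2209.11514.

[6] V. Kungurtsev, G. Korpas, J. Marecek and E. Y. Zhu, *Iteration complexity of variational quantum algorithms*, arXiv:2209.10615.

[7] B. Coyle, S. Raj, V. Umathe, E. A. Cherrat and E. Kashefi, *Adaptive directional gradients for parameterised quantum circuits*, arXiv:2606.09734.

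[8] O. Shamir, *On the complexity of bandit and derivative-free stochastic convex optimization*, COLT (2013).

[9] H. Zhang et al., *Sharp minimax rates for highly smooth strongly convex zeroth-order optimization*, arXiv:2610.00276.

[10] T. Loginov et al., *Minimax oracle call complexity, rounds and admissible noise in zeroth-order optimization of highly smooth functions*, arXiv:2610.05517.

[11] A. Gilyén, S. Arunachalam and N. Wiebe, *Optimizing quantum optimization algorithms via faster quantum gradient computation*, arXiv:1711.00465.

[12] A. Abbas et al., *On quantum backpropagation, information reuse, and cheating measurement collapse*, arXiv:2305.13362.

[13] S. Bubeck, Found. Trends Mach. Learn. **8**, 231 (2015).

[14] R. P. Boas, *Entire Functions* (Academic Press, 1954), Ch. 11.

[15] D. O. Theis, *"Proper" shift rules for derivatives of perturbed-parametric quantum evolutions*, Quantum **7**, 1052 (2023).

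[16] J. C. Spall, Automatica **33**, 109 (1997).

[17] B. T. Polyak and A. B. Tsybakov, Probl. Inf. Transm. **26**, 126 (1990).

[18] M. Ohzeki, *Simultaneous perturbation as a spectral filter*, arXiv:2610.00201.

[19] M. Hayashi, Commun. Math. Phys. **304**, 689 (2011).

[20] R. Demkowicz-Dobrzański, J. Kołodyński and M. Guţă, Nat. Commun. **3**, 1063 (2012).

[21] M. Raginsky, J. Math. Phys. **44**, 5003 (2003).

[22] S. Ghadimi and G. Lan, SIAM J. Optim. **23**, 2341 (2013).

[23] A. Fujiwara and H. Imai, J. Phys. A **41**, 255304 (2008).

[24] F. Albarelli and R. Demkowicz-Dobrzański, *Probe incompatibility in multiparameter noisy quantum metrology*, arXiv:2104.11264.

[25] R. D. Gill and B. Y. Levit, Bernoulli **1**, 59 (1995).
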